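# Pivoted Rank-One Matrix Completion with Sublinearly Many Outer Products

Claude

*Autonomous unpublished manuscript*

***Abstract*—Rank-one pursuit completes an $m\times n$ matrix, $m\le n$, by adding one outer product at a time. Wang, Li, So and Zoubir showed that their adaptive rank-one matrix completion (AROMC) converges linearly on the observed entries. However, the known explicit rate for such methods needs on the order of $m$ iterations to halve the residual, even for data of low rank. We break this barrier on every observation pattern, with no incoherence or norm assumption. We keep the weight update of AROMC and choose its basis vectors by pivoting. If the data have a completion of unknown rank $r$, the squared residual decays at rate $1-1/K$ and vanishes within $K\le 6rm^{1-1/r}$ iterations. The algorithm is deterministic and runs in polynomial time. For noisy data and fixed $k$, a variant comes within a factor $2^k$ of the best entrywise rank-$k$ error, up to any tolerance, with $O(m^{1-1/(k+1)})$ outer products. We also prove a sublinear iteration bound for the original AROMC with accurate inner solves.**

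***Index Terms*—Low-rank matrix completion, rank-one pursuit, linear convergence, finite termination, pivoting**

## I. Introduction

Matrix completion asks for a matrix of low rank that agrees with a given set of entries. It arises in collaborative filtering, image inpainting and index coding, where the user rarely controls which entries are observed.

For an incoherent matrix sampled at random, both nuclear norm minimization [2], [3] and nonconvex methods [4], [5] achieve exact recovery. Without these assumptions, deciding whether a rank-three completion exists is NP-hard [6], and several relaxed versions are also hard [7], [8]. Efficient algorithms therefore return a larger rank, and the question is how large it has to be.

Rank-one pursuit applies to every pattern, and its iteration count bounds the output rank. Orthogonal rank-one matrix pursuit (OR1MP) [9] multiplies the squared residual by at most $1-1/\min(m,n)$ per iteration. Wang, Li, So and Zoubir [1] introduced AROMC, which freezes the left vectors and refits all the right vectors. Their main theorem states linear convergence with an unspecified factor $\beta<1$. The rate in [9] is the best published one that we know of for arbitrary patterns and low-rank data. It guarantees substantial progress only when the rank is already comparable to that of the trivial zero-filled completion.

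Faster rates have required further assumptions. Khanna *et al.* [10] assume restricted strong convexity, which fails for the completion loss as soon as one entry is missing. The bounds in [11], [12] are polynomial in the inverse accuracy and depend on a norm of the whole target matrix, including its unobserved entries. The guarantees in [13] concern structured patterns.

In this paper, low rank is the only assumption. For $m\le n$, our contributions are as follows:

1) We give a pivoted version of AROMC, called P-AROMC, which has rate $1-1/K$ and terminates with an exact completion within $K=\min\{m,6rm^{1-1/r}\}$ iterations. To our knowledge, no earlier polynomial-time algorithm of any kind completes all real partial matrices of fixed rank $r\ge3$ with rank $m^{1-\Omega(1)}$.
2) We extend the rate to arbitrary noisy data, with an error floor proportional to the best entrywise rank-$k$ error.
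3) We show that the original AROMC, with accurate inner solves, comes within $\epsilon\|X\|_\Omega^2$ of the best rank-$k$ squared error in $O(2^km^{1-1/k}/\epsilon)$ iterations.

Like the main theorem of [1], these results concern the observed entries. On an arbitrary pattern, the other entries are not identifiable.

Section II gives notation and background, and Section III describes the algorithms. Section IV states the guarantees, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminaries

### A. Notations

Let $[m]=\{1,\dots,m\}$ and $x_+=\max\{x,0\}$. The matrix $X\in\mathbb R^{m\times n}$ is observed on $\Omega\subseteq[m]\times[n]$. We assume $m\le n$, transposing if necessary.

For a set $T$ of positions, $A_T$ keeps the entries of $A$ in $T$ and is zero elsewhere. We write $\|A\|$ for the Frobenius norm, $\|A\|_T=\|A_T\|$, and $\|A\|_{\Omega,\infty}=\max_{(i,j)\in\Omega}|A_{ij}|$. The submatrix with rows $B$ and columns $J$ is $A_{B,J}$. Vectors and matrices defined on subsets of indices are extended by zeros. We put

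$$I_j=\{i:(i,j)\in\Omega\},\qquad \Omega(B,J)=\Omega\cap(B\times J).$$

We assume $X_\Omega\ne0$ and define

$$r=\min\{\operatorname{rank}L:L_\Omega=X_\Omega\},\qquad \tau_k=\inf_{\operatorname{rank}L\le k}\|X-L\|_{\Omega,\infty}.$$

Running times refer to rational data and exact arithmetic.

### B. Related Works

In its $p$th iteration, AROMC keeps $u_1,\dots,u_{p-1}$ fixed and applies alternating minimization to

$$\min_{u_p,\,v_1,\dots,v_p}\Big\|X-\sum_{i=1}^pu_iv_i^T\Big\|_\Omega^2. \tag{1}$$

Given $U_p=[u_1,\dots,u_p]$, the weights are least squares solutions:

$$V_p\in\arg\min_V\|X-U_pV^T\|_\Omega,\qquad M_p=U_pV_p^T. \tag{2}$$

The residuals are $R_{p+1}=(X-M_p)_\Omega$, with $M_0=0$. Theorem 1 of [1] states that $\|R_p\|\le\beta^{p-1}\|X\|_\Omega$ for some $\beta<1$. However the basis vectors are chosen, (2) implies $\langle R_{p+1},M_p\rangle=0$ and

$$\|R_{p+1}\|\le\|X-M\|_\Omega\quad\text{whenever the columns of }M\text{ lie in }\operatorname{span}(u_1,\dots,u_p). \tag{3}$$

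Our choice of basis adapts Wigderson's coloring algorithm [14], which recurses into large neighborhoods and treats the sparse remainder directly. The closest uses of such ideas are in index coding, where each column of the partial matrix has one observed entry equal to one and the other observed entries are zero. There, Blasiak, Kleinberg and Lubetzky [15] approximate the broadcast rate for $n$ messages within $O(n\log\log n/\log n)$. Chlamtáč and Haviv [16] obtain polynomially sublinear rank for graphs of bounded minrank over $\mathbb F_2$. Our setting allows arbitrary real entries and noise.

Several other ingredients are also borrowed. Polynomial interpolation of sparse columns corresponds to the Reed–Solomon scheme of Birk and Kol [17]. Lemma 2 exploits the known fact that low-rank fits with missing data can converge while their factors diverge [18]. The averaging in Lemma 3 is the rank-one case of volume sampling [19]. The last step of Theorem 3 is the standard greedy approximation argument [20].

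## III. Proposed Algorithm

We partition $\Omega$ into *cells*. A cell $c$ has an *energy* $E_c=\|X\|_c^2$, an ordered *packet* of basis vectors, and a *price* $\kappa_c$ that is at least the length of the packet. The pursuit visits the cells in nonincreasing order of $E_c/\kappa_c$.

### A. Exact Data

Fix a trial rank $k$. We use two kinds of cells.

A *span cell* is a set $\Omega(B,J)$ with a packet of at most $k$ vectors supported on $B$. For each $j\in J$, some combination of these vectors must agree with column $j$ of $X$ on $B\cap I_j$. The price is the number of vectors.

A *thin cell of width $t$* is a set $\Omega(B,J)$ with $|B\cap I_j|\le t$ for all $j\in J$. Its price is $4t$. To build its packet, start from $Z=X_{\Omega(B,J)}$ and repeat the following two steps $t$ times:

- Choose signs $u_i=\pm1$, $i\in B$, in turn so that $\langle u_iZ_{i,:},\sum_{i'<i}u_{i'}Z_{i',:}\rangle\ge0$. Append $u$ to the packet.
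- For each $j\in J$, subtract from $Z_{B\cap I_j,j}$ its projection onto $u_{B\cap I_j}$.

Then append the $t$ vectors $(i^a)_{i\in B}$, $0\le a<t$.

Suppose that the columns in a *pivot set* $S$ are fully observed on $B$. Column $j$ is *explained on $B$* if $X_{B\cap I_j,j}$ lies in the column space of $X_{B\cap I_j,S}$. For $S=\emptyset$, this space is $\{0\}$. Set $t_\ell=m^{1-\ell/k}$.

**Procedure Split$(B,S)$**, with $\ell=|S|$

1. If $\ell=k-1$, seek $z\in\mathbb R^B$ such that $[X_{B,S},z]$ is the packet of a span cell $\Omega(B,[n])$. Output that cell and return, or report failure if there is no such $z$.
2. While some column $j$ is unexplained on $B$ and has $|B\cap I_j|>t_{\ell+1}$, call Split$(B\cap I_j,S\cup\{j\})$ and replace $B$ by $B\setminus I_j$.
3. Let $J$ be the set of columns explained on the remaining $B$. Output the span cell $\Omega(B,J)$ with packet $X_{B,S}$, and the thin cell $\Omega(B,[n]\setminus J)$ of width $\lfloor t_{\ell+1}\rfloor$.

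**Algorithm 1: P-AROMC**

**Input:** $X_\Omega$ and $\Omega$.

1. For $k=1,2,\dots$, as long as $6km^{1-1/k}<m$, run Split$([m],\emptyset)$. Keep the first run that does not fail. If there is none, make each row a span cell whose packet is its coordinate vector.
2. Discard the cells of zero energy. Concatenate the other packets in nonincreasing order of $E_c/\kappa_c$.
3. In iteration $p$, let $u_p$ be the $p$th vector of this list and compute $M_p$ by (2). Once the list ends, keep the last estimate.

**Remark 1.** Only the selection of $u_p$ differs from AROMC, and the rank is still not an input. By (3), extra basis vectors never increase the residual. One may therefore alternate these steps with ordinary AROMC steps, at most doubling the iteration bounds below.

### B. Noisy Data

Noise destroys exact linear dependence, so the pivots must be chosen differently. We use the following operation.

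To *peel* a rectangle $B\times J$ at threshold $t\ge1$, put $B_1=B$. In round $h$, let

$$J_h=\{j\in J:|B_h\cap I_j|>t\}.$$

Stop if $J_h$ is empty. Otherwise choose a pivot $s_h\in J_h$, create the *child* $C_h\times J_h$ with $C_h=B_h\cap I_{s_h}$, and put $B_{h+1}=B_h\setminus C_h$.

Call $T\subseteq\Omega(B,[n])$ a *$t$-tail* if $B$ has an ordering in which, for every $j$, column $j$ of $T$ is a final segment of $B\cap I_j$ with at most $t$ elements. The segment may be empty.

The entries of $\Omega(B,J)$ that lie in no child form a $\lfloor t\rfloor$-tail. To see this, list the rows of $C_1,C_2,\dots$ in turn, followed by the remaining rows. The uncovered part of column $j\in J$ is $B_h\cap I_j$ for the first $h$ with $j\notin J_h$, and $B_h$ is a final segment of $B$.

Now fix $k\ge1$ and set $t_\ell=m^{1-\ell/(k+1)}$. Here $S$ is a sequence of pivots, with repetitions allowed.

**Procedure Fit$(B,J,S)$**, with $\ell=|S|$

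1. If $\ell=k$, output the *leaf cell* $\Omega(B,J)$ with packet $X_{B,S}$ and price $k$. Return the value
$$\max_{j\in J}\ \min_{a\in\mathbb R^k}\ \max_{i\in B\cap I_j}|X_{ij}-X_{i,S}\,a|.$$
2. Otherwise, peel $B\times J$ at threshold $t_{\ell+1}$. In round $h$, evaluate Fit$(B_h\cap I_s,J_h,(S,s))$ for every $s\in J_h$. Keep only a pivot of smallest value, together with its cells.
3. Output the remaining $t$-tail, where $t=\lfloor t_{\ell+1}\rfloor$, as a cell of price $11t$. Return the largest value of a kept child.

Empty maxima are zero. The packet of a tail has $2t$ vectors and is specified after Lemma 2. *Robust P-AROMC* runs Fit$([m],[n],\emptyset)$ and then steps 2 and 3 of Algorithm 1.

## IV. Theoretical Analysis

### A. Convergence Rate and Finite Termination

We first record the properties of the partition and of the thin packets.

**Proposition 1.** *Step 1 of Split can be solved in polynomial time, and Split$([m],\emptyset)$ does not fail when $k=r$. If $6km^{1-1/k}<m$ and the run does not fail, its cells partition $\Omega$ and have total price at most $6km^{1-1/k}$.*

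**Proposition 2.** *Let $c=\Omega(B,J)$ be a thin cell of width $t$, and let $0\le h\le2t$. Some matrix $M$ supported on $B\times J$, with columns in the span of the first $h$ vectors of the packet, satisfies $\|X-M\|_c^2\le(1-h/(4t))E_c$. For $h=2t$, the error can be made zero.*

The next lemma converts a total price into a rate.

**Lemma 1.** *Consider cells of total energy $E$ and total price at most $K$, ordered as in Algorithm 1. Take the first $p-1$ vectors, where $p\ge k$. Credit $E_c$ to each finished packet. Credit $hE_c/\kappa_c$ to an unfinished packet from which $h$ vectors were taken, unless its length is at most $k$, in which case credit nothing. Then the total credit is at least $\min\{1,(p-k)/K\}E$.*

Our main result follows.

**Theorem 1.** *Let $\Omega$ and $X_\Omega$ be arbitrary, let $r$ be the smallest rank of a completion, and put*

$$K=\min\{m,\ 6rm^{1-1/r}\}.$$

*P-AROMC runs in deterministic polynomial time, with an exponent independent of $r$, and satisfies*

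$$\|R_p\|^2\le\Big(1-\frac{p-r}{K}\Big)_+\|X\|_\Omega^2\qquad(p\ge r). \tag{4}$$

*In particular, $\|R_p\|\le\beta^{p-r}\|X\|_\Omega$ with $\beta=\sqrt{1-1/K}$. The algorithm reaches an exact completion after at most $K$ iterations.*

Thus rank-two data need at most $12\sqrt m$ iterations and rank-three data at most $18m^{2/3}$. The rate in [9] gives $O(m\log(1/\epsilon))$ iterations for relative accuracy $\epsilon$.

**Corollary 1.** *The minimum rank of a completion can be approximated within a factor $O(m\log\log m/\log m)$ in polynomial time.*

### B. Robustness to Noise

Tails can be fitted almost as cheaply as thin cells, with arbitrarily little disturbance to the other observed entries.

**Lemma 2.** *Let $Z$ be supported on a $t$-tail $T$, where $t\in[m]$. Given $\omega\ge1$, put $\eta=m^m\|Z\|_{\Omega,\infty}/\omega$. In polynomial time one can compute:*

*(a) a set $F\subseteq T$, independent of $\omega$, with $\|Z_F\|^2\ge\|Z\|^2/(et)$, and vectors $u,v$ with $\|Z_F-uv^T\|_{\Omega,\infty}\le\eta$;*

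*(b) a sum $W$ of $t$ outer products with $\|Z-W\|_{\Omega,\infty}\le\eta$.*

To build the packet of a tail $T$, start from $Z=X_T$ and apply (a) $t$ times, each time appending $u$ and replacing $Z$ by $Z-Z_F$. Then append the $t$ left vectors given by (b) for $X_T$. For a tolerance $\epsilon>0$, we use

$$\omega=\max\{1,\ 12km^{m+1}\|X\|_{\Omega,\infty}/\epsilon\}. \tag{5}$$

The next lemma describes one elimination step.

**Lemma 3.** *Let $y^T$ be a nonzero row of $Y\in\mathbb R^{B\times J}$. For $s\in J$ with $y_s\ne0$, put*

$$Y^{s}=Y-Y_{:,s}\,y^T/y_s,\qquad \Omega_s=\Omega(B\cap I_s,J).$$

*Then $\operatorname{rank}Y^s<\operatorname{rank}Y$ for every such $s$, and $\|Y^s\|_{\Omega_s}^2\le2\|Y\|_{\Omega_s}^2$ for at least one of them.*

**Theorem 2.** *Let $\Omega$ and $X_\Omega$ be arbitrary, let $k\ge1$ and $\epsilon>0$, and put $K'=12km^{1-1/(k+1)}$. Robust P-AROMC performs at most $K'$ iterations and satisfies*

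$$\|R_p\|\le\Big(1-\frac{p-k}{K'}\Big)_+^{1/2}\|X\|_\Omega+\sqrt{|\Omega|}\,(2^k\tau_k+\epsilon)\qquad(p\ge k). \tag{6}$$

*It also yields a matrix $M$ of rank at most $K'$ with $\|X-M\|_{\Omega,\infty}\le2^k\tau_k+\epsilon$. For fixed $k$, it runs in time polynomial in the input length and $\log(1/\epsilon)$.*

### C. The Original AROMC

For $R$ supported on $\Omega$, define

$$\gamma(R)=\sup\big\{\langle R,uv^T\rangle/\|uv^T\|_\Omega:\ \|uv^T\|_\Omega>0\big\}.$$

Then $\gamma(R)^2$ is the supremum of the decrease in $\|R\|^2$ obtainable from one outer product.

**Proposition 3.** *For every $R$ supported on $\Omega$ and every $L$ of rank at most $k$,*

$$\langle R,L\rangle\le6\sqrt{2^km^{1-1/k}}\ \gamma(R)\,\|L\|_\Omega.$$

Only the observed part of $L$ enters this bound.

**Theorem 3.** *Suppose that the AROMC weights satisfy (2), and that every iteration achieves at least a fraction $\theta\in(0,1]$ of the supremum of the decrease possible in (1). Then, for all $\Omega$, $X$ and $k,p\ge1$,*

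$$\|R_{p+1}\|^2\le\inf_{\operatorname{rank}L\le k}\|X-L\|_\Omega^2+\frac{144\cdot2^k\,m^{1-1/k}}{\theta p}\,\|X\|_\Omega^2.$$

**Remark 2.** The analysis in [1] treats the inner solutions as optimal, which is the case $\theta=1$. We do not prove that alternating minimization attains any particular $\theta$. Theorems 1 and 2 need no such hypothesis.

### D. Computational Complexity

Algorithm 1 tries at most $\log_2m$ values of $k$, since $m^{1/k}>6k$. Each run makes at most $km$ calls, because calls of equal depth have disjoint nonempty row sets. Each call performs polynomially many linear algebra operations on submatrices of the input. Computed vectors are never passed down the recursion. In a thin packet, each column undergoes at most $m$ projections onto sign vectors. All numbers therefore have polynomial length, and the total time, including (2), is polynomial.

A call to Fit has at most $m$ rounds with at most $n$ candidates each. Robust P-AROMC thus solves at most $n(mn)^k$ linear programs. The entries of its tail vectors have bit length polynomial in $m$ and in the bit length of $\omega$.

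## V. Illustrative Examples

We report no numerical experiments. The following examples, all with $m=n$, show what the bounds mean.

*1) The gain over OR1MP is real.* Let $m>6$ be even. Observe the last $m/2$ rows fully, with value zero. In the other rows, observe only the diagonal, with distinct values in $[1,2]$. Then $r=1$. The leading singular vectors of each OR1MP residual are coordinate vectors, so OR1MP removes one entry per iteration and needs $m/2$ iterations. P-AROMC needs one.

*2) Low rank is necessary.* Matrices of rank at most $K$ are a polynomial image of $\mathbb R^{2mK}$. If half the entries are observed, generic data therefore need $K\ge m/4$ for an exact fit by any algorithm.

*3) The tolerance in Theorem 2 is necessary.* Observe ones on the diagonal and zeros above it. The rank-one matrices $(\omega^{i-j})$ show that $\tau_1=0$ as $\omega\to\infty$, but every exact completion has rank $m$.

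## VI. Conclusion

Choosing the AROMC basis by pivoting gives an explicit linear rate and exact termination within $O(rm^{1-1/r})$ iterations on every observation pattern. A similar rate holds under entrywise noise, and the original AROMC obeys a sublinear iteration bound when its inner problems are solved accurately. We have not shown that the exponent $1-1/r$ is optimal. We also leave open whether Theorem 2 has an analogue with constant relative error in the Frobenius norm.

## Appendix

Each recursion tree below uses thresholds $t_\ell=m^{1-\ell/q}$, with $q=k$ or $q=k+1$. The nodes of depth $\ell$ are created with pairwise disjoint row sets of size at least $t_\ell$. For Fit, this refers to the kept calls. The number $N_\ell$ of these nodes therefore satisfies

$$N_\ell\le m^{\ell/q},\qquad N_\ell\,t_{\ell+1}\le m^{1-1/q}. \tag{7}$$

### A. Proof of Proposition 1

*Solving step 1.* Let $Q_j$ restrict a vector to $B\cap I_j$ and project it onto the orthogonal complement of the column space of $X_{B\cap I_j,S}$. Put $b_j=Q_jX_{:,j}$, which depends only on observed entries. Explained columns impose no condition on $z$. For an unexplained column, $b_j\ne0$, and the condition is that $Q_jz$ be a nonzero multiple of $b_j$.

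Compute a basis $z_1,\dots,z_d$ of the linear space

$$\mathcal Z=\{z\in\mathbb R^B:Q_jz\in\mathbb Rb_j\text{ for all unexplained }j\},$$

and let $\lambda_j(z)=b_j^TQ_jz$ for unexplained $j$. If some $\lambda_j$ vanishes on $\mathcal Z$, there is no solution. Otherwise, each $\lambda_j(\sum_a\xi^{a-1}z_a)$ is a nonzero polynomial in $\xi$ of degree less than $m$. Some $\xi\in[mn]$ is a root of none of them, and it gives a solution.

*Success for $k=r$.* Let $L$ be a completion of rank $r$. If $L_{:,j}=L_{:,S}\,a$, then $X_{ij}=X_{i,S}\,a$ for all $i\in B\cap I_j$, because all these entries are observed. Such a column is explained and is never chosen as a pivot. Hence the columns of $L_{:,S}$ are independent in every call. When $|S|=r-1$, one more vector completes them to a basis of the column space of $L$. Its restriction to $B$ solves step 1.

*Total price.* A call of depth $\ell\le k-2$ divides its rows between its children and its own two cells, so the cells partition $\Omega$. Since $t_{\ell+1}\ge m^{1/k}>\ell$, its two cells cost at most $\ell+4t_{\ell+1}\le5t_{\ell+1}$. By (7), each such depth costs at most $5m^{1-1/k}$. Depth $k-1$ costs at most $kN_{k-1}\le km^{1-1/k}$. The sum is at most $6km^{1-1/k}$. ∎

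### B. Proof of Proposition 2

The choice of signs gives $\|Z^Tu\|^2\ge\sum_i\|Z_{i,:}\|^2=\|Z\|^2$. The projection decreases the squared norm of each column $j\in J$ with $B\cap I_j\ne\emptyset$ by

$$(Z^Tu)_j^2/|B\cap I_j|\ge(Z^Tu)_j^2/t.$$

Each sign vector thus multiplies $\|Z\|^2$ by at most $1-1/t$, using an outer product supported on $B\times J$.

Put $h'=\min\{h,t\}\ge h/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the remaining fraction of the energy is at most

$$(1-1/t)^{h'}\le1-h'/(2t)\le1-h/(4t).$$

Finally, any values on at most $t$ distinct integers are interpolated by a polynomial of degree less than $t$. The last $t$ vectors therefore fit every column of the cell exactly. ∎

### C. Proofs of Lemma 1, Theorem 1 and Corollary 1

*Lemma 1.* If the list is exhausted, the credit is $E$. Otherwise, let $\Phi$ be the continuous piecewise linear function with $\Phi(0)=0$ and slope $E_c/\kappa_c$ on consecutive intervals of length $\kappa_c$. It is concave and reaches $E$ at a point no larger than $K$. Hence $\Phi(x)\ge xE/K$ on its domain.

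Let $x_0$ be the total price of the finished packets, and suppose that $h$ vectors of the next packet were taken. Prices are at least lengths, so $x_0+h\ge p-1$. If that packet has more than $k$ vectors, the credit is $\Phi(x_0+h)$. Otherwise $h\le k-1$ and the credit is $\Phi(x_0)$. In both cases, the argument of $\Phi$ is at least $p-k$. ∎

*Theorem 1.* The function $k\mapsto6km^{1-1/k}$ is increasing. By Proposition 1, there are two possibilities. Either a run succeeds with some $k\le r$ and total price at most $K$, or $6rm^{1-1/r}\ge m$ and the row cells are used. In the second case the total price is at most $m=K$, and we put $k=1$.

After $p-1$ iterations, fit each finished cell exactly. Fit a partly used thin cell by Proposition 2, and use zero on all other cells. These fits are supported on disjoint rectangles. Their sum $M$ has columns in $\operatorname{span}(u_1,\dots,u_{p-1})$, and $\|X\|_\Omega^2-\|X-M\|_\Omega^2$ is at least the credit in Lemma 1. Now (3) and $k\le r$ give (4), and Bernoulli's inequality gives the bound with $\beta$.

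The list has at most $K$ vectors, and at its end every cell is fitted exactly. The running time was bounded in Section IV-D. ∎

*Corollary 1.* The ratio of the output rank to $r$ is at most $\min\{m/r,6m^{1-1/r}\}$. If $r\le\log m/\log\log m$, the second term is at most $6m/\log m$. Otherwise, the first is at most $m\log\log m/\log m$. ∎

### D. Proof of Lemma 2

Number the rows of $B$ as $1,\dots,|B|$ in the order that defines the tail.

(a) Put each row of $B$ into a set $A$ independently with probability $1/t$. Let $F$ consist of those $(i,j)\in T$ for which $i$ is the last element of $A\cap I_j$. An entry of $T$ is followed by at most $t-1$ elements of $B\cap I_j$. It therefore lies in $F$ with probability at least

$$t^{-1}(1-1/t)^{t-1}\ge1/(et).$$

Hence $\mathbb E\|Z_F\|^2\ge\|Z\|^2/(et)$. The conditional expectations are explicit sums of products, so fixing the rows one at a time finds a set $A$ that attains this bound.

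Put $u_i=\omega^i$ for $i\in A$ and $v_j=\omega^{-i}Z_{ij}$ for $(i,j)\in F$, with all other coordinates zero. Each column contains at most one entry of $F$, so $v$ is well defined. Then $uv^T$ equals $Z$ on $F$. Every other observed nonzero entry of $uv^T$ precedes an entry of $F$ in its column, so its magnitude is at most $\|Z\|_{\Omega,\infty}/\omega\le\eta$.

(b) Let $T_j=\{i:(i,j)\in T\}$. For $i\in B$, define

$$W_{ij}=\sum_{a\in T_j}Z_{aj}\,\omega^{i-a}\prod_{b\in T_j\setminus\{a\}}\frac{i-b}{a-b}.$$

The columns of $W$ lie in the span of the $t$ vectors $(\omega^ii^d)_{i\in B}$, $0\le d<t$, and $W=Z$ on $T$. If $i\in(B\cap I_j)\setminus T_j$, then $i<a$ for all $a\in T_j$. Consequently,

$$|W_{ij}|\le tm^{t-1}\|Z\|_{\Omega,\infty}/\omega\le\eta.$$

Outside the rows of $B$, both $W$ and $Z$ vanish. ∎

### E. Proof of Lemma 3

The rows of $Y^s$ lie in the row space of $Y$ and vanish in coordinate $s$, whereas $y_s\ne0$. The rank therefore drops.

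For $i\in B$, let $P_i=\{j\in J:(i,j)\in\Omega\}$. Lagrange's identity gives

$$\begin{aligned}
\sum_{s:\,y_s\ne0}y_s^2\|Y^s\|_{\Omega_s}^2
&\le\sum_{i\in B}\sum_{s,j\in P_i}(y_sY_{ij}-y_jY_{is})^2\\
&\le2\sum_{i\in B}\Big(\sum_{s\in P_i}y_s^2\Big)\Big(\sum_{j\in P_i}Y_{ij}^2\Big)
=2\sum_{s:\,y_s\ne0}y_s^2\|Y\|_{\Omega_s}^2.
\end{aligned}$$

At least one $s$ with $y_s\ne0$ must satisfy the claimed inequality. ∎

### F. Proof of Theorem 2

We first prove the following claim by downward induction on $\ell=|S|$. Suppose that

$$X_{ij}=X_{i,S}\,a_j+Y_{ij}+G_{ij}\quad\text{on }\Omega(B,J), \tag{8}$$

where $\operatorname{rank}Y\le k-\ell$ and $|G_{ij}|\le\tau$ on $\Omega(B,J)$. Then Fit$(B,J,S)$ returns at most $2^{k-\ell}\tau$.

For $\ell=k$ we have $Y=0$, and the claim is immediate. For $\ell<k$, it suffices to find in each round $h$ one candidate whose value is at most $2^{k-\ell}\tau$. If $Y_{B_h,J_h}=0$, every candidate satisfies (8) with a zero coefficient on the new pivot, and the induction hypothesis applies.

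Otherwise, take a nonzero row $y^T$ of $Y_{B_h,J_h}$. Choose $s\in J_h$ to maximize $|y_s|$, and put $\alpha_j=y_j/y_s\in[-1,1]$. For $(i,j)\in\Omega(B_h\cap I_s,J_h)$, equation (8) holds at both $(i,j)$ and $(i,s)$. Hence

$$X_{ij}=X_{i,S}(a_j-\alpha_ja_s)+\alpha_jX_{is}+(Y_{ij}-\alpha_jY_{is})+(G_{ij}-\alpha_jG_{is}).$$

By Lemma 3, this has the form (8) for the pivots $(S,s)$, with rank at most $k-\ell-1$ and noise at most $2\tau$. The induction hypothesis proves the claim.

Apply the claim at the root with $Y=L$, and take the infimum over $L$ of rank at most $k$. It follows that every kept leaf has a fit with entrywise error at most $2^k\tau_k$.

The kept leaves and tails partition $\Omega$. By (7), the leaves cost at most $km^{1-1/(k+1)}$, and the tails at each of the $k$ depths cost at most $11m^{1-1/(k+1)}$. The total price, and hence the length of the list, is at most $K'$.

Suppose that $h\le2t$ vectors of a tail packet have been taken, and put $h'=\min\{h,t\}$. The entries outside the first $h'$ sets $F$ carry at most the fraction

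$$\Big(1-\frac1{et}\Big)^{h'}\le1-\frac{h'}{2et}\le1-\frac{h}{11t}$$

of the energy of that tail.

After $p-1$ iterations, call an entry *covered* if it lies in a finished cell or in one of the sets $F$ used so far. Lemma 1 shows that the uncovered entries have energy at most $(1-(p-k)/K')_+\|X\|_\Omega^2$. Let $M$ be the sum of the following matrices:

- the fits of the finished leaves, each supported on its own rectangle;
- the matrices $W$ of the finished tails;
- the outer products used so far in an unfinished tail.

The columns of $M$ lie in $\operatorname{span}(u_1,\dots,u_{p-1})$. At most $K'\le12km$ terms come from Lemma 2, so by (5) their errors add up to at most $\epsilon$ at each observed entry. Thus $|X_{ij}-M_{ij}|\le2^k\tau_k+\epsilon$ on covered entries, and $|M_{ij}|\le\epsilon$ on the other observed entries. The triangle inequality and (3) give (6).

At the end of the list, every observed nonzero entry is covered, which gives the entrywise bound. The running time was bounded in Section IV-D. ∎

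### G. Proofs of Proposition 3 and Theorem 3

*Proposition 3.* Write $\gamma=\gamma(R)$ and $D=m^{1-1/k}$. For a $t$-tail $T$, apply Lemma 2(a) to $R_T$ and let $\omega\to\infty$. This gives $\gamma\ge\|R_F\|\ge\|R_T\|/\sqrt{et}$. Hence, for every $Y$,

$$\langle R,Y_T\rangle\le\sqrt{et}\,\gamma\,\|Y\|_T. \tag{9}$$

We build a tree with thresholds $t_\ell=m^{1-\ell/k}$. A node of depth $\ell$ carries a rectangle $B\times J$ and a matrix $Y$ supported on it, of rank at most $k-\ell$. The root carries $[m]\times[n]$ and $L$.

At depth $\ell\le k-2$, peel the rectangle at threshold $t_{\ell+1}$. In round $h$, choose the pivot $s$ given by the second assertion of Lemma 3 for $Y_{B_h,J_h}$. The child carries the restriction $Y_h$ of $(Y_{B_h,J_h})^s$ to $C_h\times J_h$. If $Y_{B_h,J_h}=0$, choose any pivot and put $Y_h=0$.

Let $T$ be the tail of this node and put $\Gamma_h=\Omega(C_h,J_h)$. On $\Omega$ we have

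$$Y=Y_T+\sum_h(H_h+Y_h),$$

where $H_h=Y_{C_h,J_h}-Y_h$ has rank at most one, and

$$\|Y_h\|_\Omega^2\le2\|Y\|_{\Gamma_h}^2,\qquad\|H_h\|_\Omega\le(1+\sqrt2)\|Y\|_{\Gamma_h}.$$

The sets $T,\Gamma_1,\Gamma_2,\dots$ are disjoint. By induction, the sum of $\|Y\|_\Omega^2$ over the nodes of depth $\ell$ is at most $2^\ell\|L\|_\Omega^2$.

Now expand $\langle R,L\rangle$ along the tree. Use (9) for the tails, and $\langle R,H_h\rangle\le\gamma\|H_h\|_\Omega$ for the rank-one terms. By Cauchy–Schwarz and (7), the terms $Y_T$ and $H_h$ produced at depth $\ell\le k-2$ contribute at most

$$\gamma\sqrt{eN_\ell t_{\ell+1}+(1+\sqrt2)^2N_{\ell+1}}\ 2^{\ell/2}\|L\|_\Omega\le3\gamma\sqrt D\,2^{\ell/2}\|L\|_\Omega.$$

At depth $k-1$ there are at most $D$ matrices, each of rank at most one. They contribute at most $\gamma\sqrt D\,2^{(k-1)/2}\|L\|_\Omega$. The proposition follows from

$$3\sum_{\ell=0}^{k-2}2^{\ell/2}+2^{(k-1)/2}\le(3+2\sqrt2)\,2^{k/2}\le6\cdot2^{k/2}.\qquad∎$$

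*Theorem 3.* Adding any outer product to $M_{q-1}$ is feasible in the $q$th instance of (1). Therefore

$$\|R_q\|^2-\|R_{q+1}\|^2\ge\theta\,\gamma(R_q)^2.$$

Fix $L$ of rank at most $k$. Replacing it by the scalar multiple that best fits $X$ on $\Omega$ does not increase its error and ensures $\|L\|_\Omega\le\|X\|_\Omega$. Put $\Delta_q=\|R_q\|^2-\|X-L\|_\Omega^2$. Since $\langle R_q,M_{q-1}\rangle=0$,

$$\|R_q\|^2=\langle R_q,L\rangle+\langle R_q,X-L\rangle\le\langle R_q,L\rangle+\tfrac12\|R_q\|^2+\tfrac12\|X-L\|_\Omega^2.$$

Hence $\Delta_q\le2\langle R_q,L\rangle$.

If $\Delta_{p+1}\le0$, the desired bound holds for this $L$. Otherwise $\Delta_1\ge\dots\ge\Delta_{p+1}>0$, and Proposition 3 gives

$$\Delta_q-\Delta_{q+1}\ge\Delta_q^2/\Lambda,\qquad\Lambda=144\cdot2^km^{1-1/k}\|X\|_\Omega^2/\theta.$$

Dividing by $\Delta_q\Delta_{q+1}$ yields $1/\Delta_{q+1}-1/\Delta_q\ge1/\Lambda$. Summing over $q\le p$ gives $\Delta_{p+1}\le\Lambda/p$. Taking the infimum over $L$ finishes the proof. ∎
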